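\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
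\newcommand{\err}{\overline{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\proj}[1]{\kb{#1}{#1}}

\title{A short proof of the capacity theorem for the compound quantum multiple-access channel with one classical and one quantum sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-dimensional compound memoryless quantum multiple-access channel on which one sender transmits classical messages and the other transmits or generates entanglement. Boche, Jan\ss en and Saeedinaeeni obtained a multi-letter formula for its average-error capacity region by combining two universal coding theorems for single senders. We prove the same theorem, for arbitrary sets of channels, without using any coding theorem. The direct part rests on one packing lemma, which follows from the Cauchy--Schwarz inequality and is applied three times. Uhlmann's theorem then gives a single decoder for both senders and all channels.
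\end{abstract}

\section{Introduction}

A transmission line is usually shared by several senders, and its noise is known only approximately. The compound memoryless quantum multiple-access channel (QMAC) models both features. Two senders use a channel which is an unknown member of a known set, and their code has to work for every member of that set.

For a known channel, the capacity region was found by Ahlswede \cite{ahlswede} and Liao \cite{liao} in the classical case, and by Winter \cite{winter} for classical inputs and a quantum output. Yard, Hayden and Devetak \cite{yard} treated the hybrid task, in which sender $A$ transmits classical messages and sender $B$ transmits quantum information. Boche, Jan\ss en and Saeedinaeeni \cite{bjs} extended this result to arbitrary compound channels in finite dimensions.

The proof in \cite{bjs} imports two substantial results. One is Mosonyi's universal classical code \cite{mosonyi}, which rests on R\'enyi divergences and the Hayashi--Nagaoka lemma. The other is the universal quantum code of Bjelakovi\'c, Boche and N\"otzel \cite{bbn08,bbn09}, which rests on second moments of the Haar measure. The two decoders are run in succession, and the gentle measurement lemma controls the disturbance. A net argument handles infinite sets of channels. A further concatenation of codes passes from maximally mixed inputs to general ones.

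We give a self-contained proof which needs none of these steps. Purify the transmission, with a reference register for each sender, and trace out the receiver. A good decoder exists if the remaining state is almost unchanged by three pinchings: one on $A$'s register, and two, in complementary bases, on $B$'s register. So we have to show three times that the off-diagonal blocks of a matrix are small, and one elementary lemma does this. Channel uncertainty adds cross terms between two different channels, and the same lemma covers them. Apart from linear algebra and elementary probability, we use only the textbook facts listed in Appendix~\ref{app}.

\paragraph{Outline}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:def} states the theorem. Section~\ref{sec:codes} contains the packing lemma and its applications. The inner and outer bounds are proved in Section~\ref{sec:proofs}.

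\paragraph{Related work}
The closest method is the proof of the quantum coding theorem for one known channel by Hayden, Shor and Winter \cite{hsw}. From it we take the Gaussian codewords, the two Fourier-conjugate bases, and the choice of projections in Proposition~\ref{prop:quantum}. That proof constructs a measurement for each basis with the packing lemma of \cite{hdw}, orthonormalizes the codewords with the help of large deviation bounds, and concludes by an entropic uncertainty relation.

Our main addition is a different form of the packing lemma. Its hypotheses are close to the usual ones, but it concerns two families of vectors, and it bounds off-diagonal blocks in trace norm. Bounds for different bases, senders and channels can then be added by the triangle inequality. They are also homogeneous, so the Gaussian code can be normalized by rescaling.

Several other ideas are borrowed. Obtaining the decoder from Uhlmann's theorem is the decoupling method \cite{klesse,hhwy}; see \cite{dst} for classical messages and \cite{nwy} for hybrid ones. Splitting the environment of an averaged channel into blocks indexed by pairs of channels, and using the smaller rank in each block, comes from \cite{bbn08}. Our row-by-row estimate is in the spirit of Barnum and Knill \cite{bk}. Colomer and Winter \cite{cw} use a telescoping sum to treat several senders separately, and obtain achievable rates for compound QMACs with quantum senders from R\'enyi decoupling bounds. Our substitute for nets is a barycentric spanner \cite{ak}, which is Auerbach's determinant argument. It is small because tensor powers span a space of polynomial dimension, as in universal compression \cite{jhhh}.

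Other universal codes are based on Schur--Weyl duality. They include codes for several classical senders \cite{hc}, and the recent constructions for classical \cite{wmt} and quantum \cite{rglel} communication. The codes in \cite{wmt,rglel} do not need a description of the set of channels. The capacity theorem does not ask for this, and we use no representation theory.

\section{Notation and conventions}\label{sec:notation}

Hilbert spaces are complex and finite-dimensional, alphabets are finite, logarithms have base two, and $[M]:=\{1,\dots,M\}$. We write $\cS(\cH)$ for the states on $\cH$ and $\cC(\cH,\cK)$ for the channels (completely positive trace preserving maps) from $\cH$ to $\cK$. We reorder tensor factors freely and often omit identities. The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$, the von Neumann entropy is $H$, and the binary entropy is $h$. For a bipartite state $\rho$ we put
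\[
I(A;B,\rho):=H(\rho_A)+H(\rho_B)-H(\rho),\qquad I_c(A\rangle B,\rho):=H(\rho_B)-H(\rho).
\]

The partial trace over the receiver's factor is denoted by $\tr_C$. For all vectors $a,b$,
\begin{equation}\label{eq:cs}
\big\|\tr_C\kb ab\big\|_1\le\|a\|\,\|b\|,
\end{equation}
because the left side is the maximum of $|\langle b,Oa\rangle|$ over unitaries $O$ on the other factors.

The \emph{pinching} in an orthonormal basis $(f_j)$ of one tensor factor is the map $\cZ(Y):=\sum_j\proj{f_j}\,Y\,\proj{f_j}$. It is the average of the conjugations by the unitaries $\sum_j\pm\proj{f_j}$. Hence $\|\cZ(Y)\|_1\le\|Y\|_1$ and $\cZ(Y^*)=\cZ(Y)^*$ for every operator $Y$.

\section{Basic definitions and main result}\label{sec:def}

\subsection{Compound QMAC}

Let $\fM=\{\cM_s\}_{s\in S}\subset\cC(\cH_A\otimes\cH_B,\cH_C)$ be any nonempty set of channels. In $n$ uses the compound QMAC acts as $\cM_s^{\otimes n}$, and no party knows $s$. Given $M_2$, let $\cF_B=\cF_C=\bC^{M_2}$ and $\Phi:=M_2^{-1/2}\sum_j\ket j\otimes\ket j\in\cF_B\otimes\cF_C$.

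\begin{definition}[Codes]
An $(n,M_1,M_2)$ code $\fC$ consists of a map $W:[M_1]\to\cS(\cH_A^{\otimes n})$, a state $\varrho\in\cS(\cF_B\otimes\cH_B^{\otimes n})$, and a decoder $\cD\in\cC(\cH_C^{\otimes n},\bC^{M_1}\otimes\cF_C)$. It is an \emph{entanglement generation (EG) code} if $\varrho$ is pure. It is an \emph{entanglement transmission (ET) code} if $\varrho=(\id_{\cF_B}\otimes\cE)(\proj\Phi)$ for an encoding channel $\cE$. Its error on a channel $\cN$ is
\begin{equation}\label{eq:error}
\err(\fC,\cN):=\frac1{M_1}\sum_{m=1}^{M_1}\tr\Big[\big(\one-\proj m\otimes\proj\Phi\big)\,(\id_{\cF_B}\otimes\cD\circ\cN)\big(W(m)\otimes\varrho\big)\Big].
\end{equation}
\end{definition}

These are the codes of \cite{bjs}, with $\cD$ the sum of the decoding operations, and $1-\err$ is the performance function used there. Note that \eqref{eq:error} is linear in $\cN$ and in $\varrho$.

\begin{definition}[Achievable rates]
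The capacity region $CQ^{EG}(\fM)$ is the set of pairs $R_1,R_2\ge0$ such that, for all $\epsilon,\delta>0$ and all large $n$, there is an $(n,M_1,M_2)$ EG code $\fC$ with
\[
\tfrac1n\log M_i\ge R_i-\delta\quad(i=1,2),\qquad\sup_{s\in S}\err(\fC,\cM_s^{\otimes n})\le\epsilon.
\]
The region $CQ^{ET}(\fM)$ is defined in the same way with ET codes.
\end{definition}

Both regions are closed by definition. The following conversion is standard.

\begin{fact}\label{fact:eget}
$CQ^{EG}(\fM)\subset CQ^{ET}(\fM)$.
\end{fact}

\begin{proof}
Suppose that an EG code with $\varrho=\proj\Psi$ has error at most $\epsilon$ for all $s$. For any $s$, the decoded state on $\cF_B\otimes\cF_C$, averaged over the messages, has fidelity at least $1-\epsilon$ with $\Phi$. Its marginal on $\cF_B$ is that of $\Psi$. So the marginals of $\Psi$ and $\Phi$ on $\cF_B$ have fidelity at least $1-\epsilon$. By (A2) and (A3) there is a channel $\cE$, depending only on $\Psi$, with $\frac12\|(\id\otimes\cE)(\proj\Phi)-\varrho\|_1\le\sqrt\epsilon$. The error has the form $\tr Y\varrho$ with $0\le Y\le\one$, so using $\cE$ increases it by at most $\sqrt\epsilon$.
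\end{proof}

Given a channel $\cT\in\cC(\cK_A\otimes\cK_B,\cK_C)$, a distribution $p$ on an alphabet $\cX$, a map $V:\cX\to\cS(\cK_A)$ and a unit vector $\Psi\in\cK_B\otimes\cK_B$, define the state
\[
\omega=\omega(\cT,p,V,\Psi):=\sum_{x\in\cX}p(x)\proj x\otimes(\id_{\cK_B}\otimes\cT)\big(V(x)\otimes\proj\Psi\big)
\]
on $XBC$. Define also the rectangle
\[
\hat C^{(1)}(\cT,p,V,\Psi):=\big\{(R_1,R_2):\ 0\le R_1\le I(X;C,\omega),\ \ 0\le R_2\le I_c(B\rangle CX,\omega)\big\}.
\]

\begin{theorem}[Boche, Jan\ss en and Saeedinaeeni \cite{bjs}]\label{thm:main}
For every nonempty set $\fM\subset\cC(\cH_A\otimes\cH_B,\cH_C)$,
\[
CQ^{EG}(\fM)=CQ^{ET}(\fM)=\cl\cR(\fM),\quad\text{where}\quad
\cR(\fM):=\bigcup_{l=1}^\infty\ \bigcup_{p,V,\Psi}\ \bigcap_{\cM\in\fM}\frac1l\,\hat C^{(1)}(\cM^{\otimes l},p,V,\Psi).
\]
\end{theorem}

We prove the cycle of inclusions
\[
\cl\cR(\fM)\subset CQ^{EG}(\fM)\subset CQ^{ET}(\fM)\subset\cl\cR(\fM).
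\]
They are Proposition~\ref{prop:inner}, Fact~\ref{fact:eget} and Proposition~\ref{prop:outer}, respectively.

\begin{remark}
We allow the states $V(x)$ to be mixed. Restricting to pure states gives the same set $\cR(\fM)$. Indeed, one can decompose each $V(x)$ into pure states and add the label of the component to $X$. By (A4), this decreases neither information quantity.
\end{remark}

\section{Universal random codes for message and entanglement transmission}\label{sec:codes}

The following lemma is the main estimate. It asks that one family of vectors lie close to subspaces of small dimension, and that the mean state of the other have small eigenvalues after a truncation.

\begin{lemma}[Packing lemma for two families]\label{lem:packing}
Let $a_i,b_i$, $i\in[M]$, be random vectors in $\cK_C\otimes\cK'$ with $\bE\|a_i\|^2=\bE\|b_i\|^2=1$. Let $P_1,\dots,P_M$ be random projections and $Q$ a fixed projection on $\cK_C$. Suppose that for every $i$,
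\begin{enumerate}
\item $\tr P_i\le r$ and $\bE\|a_i-P_ia_i\|^2\le\alpha$;
\item $Q\big(\bE\tr_{\cK'}\proj{b_i}\big)Q\le\lambda\one$ and $\bE\|b_i-Qb_i\|^2\le\beta$;
\item $P_i$ is independent of $b_k$ for each $k\ne i$.
\end{enumerate}
Put $a:=M^{-1/2}\sum_i\ket i\otimes a_i$ and $b:=M^{-1/2}\sum_i\ket i\otimes b_i$, and let $\cZ$ be the pinching in the basis $(\ket i)$. Then
\[
\bE\big\|(\id-\cZ)\tr_C\kb ab\big\|_1\le2\sqrt\alpha+2\sqrt\beta+\sqrt{(M-1)r\lambda}.
\]
\end{lemma}

\begin{proof}
Let $a':=M^{-1/2}\sum_i\ket i\otimes P_ia_i$ and $b':=Qb$. By \eqref{eq:cs} and Cauchy--Schwarz, replacing $a,b$ by $a',b'$ changes the left side by at most
\[
2\,\bE\big(\|a-a'\|\,\|b\|+\|a'\|\,\|b-b'\|\big)\le2\sqrt\alpha+2\sqrt\beta.
\]
An operator on $\cK_C$ can be moved cyclically under $\tr_C$. Moving $P_i$ in the $i$th block row gives
\[
(\id-\cZ)\tr_C\kb{a'}{b'}=\frac1M\sum_i\tr_C\kb{i\otimes a_i}{c_i},\qquad c_i:=\sum_{k\ne i}\ket k\otimes P_iQb_k.
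\]
By independence,
\[
\bE\|c_i\|^2=\sum_{k\ne i}\tr\Big[(\bE P_i)\,Q\big(\bE\tr_{\cK'}\proj{b_k}\big)Q\Big]\le(M-1)r\lambda.
\]
By \eqref{eq:cs} and Cauchy--Schwarz again, each operator $\tr_C\kb{i\otimes a_i}{c_i}$ has expected trace norm at most $\sqrt{(M-1)r\lambda}$.
\end{proof}

The projections will come from the usual typical subspaces. We include the Chernoff bound because its constants must not depend on the channel.

\begin{lemma}[Typical projections]\label{lem:typical}
Let $\tau_x$, $x\in\cX$, be states on a space of dimension at most $d$. Let $p$ be a distribution on $\cX$, let $\bar H:=\sum_xp(x)H(\tau_x)$, and let $0<\delta\le1$. For $u\in\cX^n$ let $\Pi_u$ be the spectral projection of $\tau_u:=\tau_{u_1}\otimes\dots\otimes\tau_{u_n}$ for the interval $[2^{-n(\bar H+\delta)},2^{-n(\bar H-\delta)}]$. If $U$ has distribution $p^{\otimes n}$, then
\[
\tr\Pi_u\le2^{n(\bar H+\delta)},\qquad\Pi_u\tau_u\Pi_u\le2^{-n(\bar H-\delta)}\one,\qquad\bE\tr(\one-\Pi_U)\tau_U\le\eta_n,
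\]
where $\eta_n:=2\exp(-n\delta^2/(64d))$.
\end{lemma}

\begin{proof}
The first two bounds follow from the choice of the interval. For the third, draw $x$ from $p$, and then draw an eigenvalue $\mu$ of $\tau_x$ (listed with multiplicity) with probability $\mu$. The variable $Y:=-\log\mu-\bar H$ has mean zero. We have to bound $\Pr(|Y_1+\dots+Y_n|>n\delta)$ for independent copies of $Y$. Since $|Y|\le\log(d/\mu)$,
\[
\bE\exp(|Y|/4)\le\bE\,2^{|Y|/2}\le\sqrt d\,\sum_xp(x)\tr\sqrt{\tau_x}\le d.
\]
For $|\theta|\le1$ the power series gives $\exp(\theta y)\le1+\theta y+\theta^2\exp|y|$. Hence $\bE\exp(\theta Y/4)\le\exp(\theta^2d)$. Now apply Markov's inequality to $\exp(\theta\sum_iY_i/4)$ with $\theta=\pm\delta/(8d)$.
\end{proof}

\paragraph{The random code.}
Fix $p$, a map $V:\cX\to\cS(\cH_A)$, a unit vector $\Psi\in\cH_B\otimes\cH_B$, a blocklength $n$, and $0<\delta\le1$. Let $\rho$ be the marginal of $\Psi$ on the channel input, and put $\omega_s:=\omega(\cM_s,p,V,\Psi)$. For each $s$ and $x$ choose a Stinespring isometry $J_{s,x}:\cH_B\to\cH_C\otimes\cH_E$ of the channel $\cM_s(V(x)\otimes\cdot\,)$, with $\dim\cH_E=d:=\dim\cH_B\dim\cH_C$. Let $\sigma^C_{s,x}$ and $\sigma^E_{s,x}$ be the marginals of $J_{s,x}\rho J_{s,x}^*$, and let $\sigma_s:=\sum_xp(x)\sigma^C_{s,x}$. A word $u\in\cX^n$ in place of $x$ denotes the tensor product over its letters.

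Apply Lemma~\ref{lem:typical} to the family $(\sigma^C_{s,x})_x$, to the family $(\sigma^E_{s,x})_x$, and to the single state $\sigma_s$. Call the projections $\Pi^C_{s,u}$, $\Pi^E_{s,u}$ and $\Pi_s$, and the mean entropies $H_s(C|X)$, $H_s(E|X)$ and $H_s(C)$. Since $J_{s,x}\Psi$ is a pure state on $BCE$,
\begin{equation}\label{eq:entropies}
I(X;C,\omega_s)=H_s(C)-H_s(C|X),\qquad I_c(B\rangle CX,\omega_s)=H_s(C|X)-H_s(E|X).
\end{equation}
Let $I_1$ and $I_2$ be the infima of these two quantities over $s\in S$, and set
\begin{equation}\label{eq:sizes}
M_i:=\big\lceil2^{n(I_i-3\delta)}\big\rceil\quad(i=1,2),\qquad\epsilon_n:=4\sqrt{\eta_n}+2^{-n\delta/2}.
\end{equation}

Draw words $U_1,\dots,U_{M_1}$ from $p^{\otimes n}$ and standard complex Gaussian vectors $g_1,\dots,g_{M_2}\in\cH_B^{\otimes n}$, all independently, with $\bE\proj{g_j}=\one$. Put
\[
\Gamma:=M_2^{-1/2}\sum_j\ket j\otimes\sqrt{\rho^{\otimes n}}\,g_j\ \in\ \cF_B\otimes\cH_B^{\otimes n}.
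\]
The standard Gaussian distribution is unitarily invariant. So in \emph{every} fixed orthonormal basis $(f_j)$ of $\cF_B$,
\begin{equation}\label{eq:gauss}
\Gamma=M_2^{-1/2}\sum_jf_j\otimes\phi_j,\qquad\text{where the $\phi_j$ are independent and }\bE\proj{\phi_j}=\rho^{\otimes n}.
\end{equation}
In particular $\bE\tr_{\cF_B}\proj\Gamma=\rho^{\otimes n}$ and $\bE\|\Gamma\|^2=1$. For $s,t\in S$ define
\[
\psi_s:=M_1^{-1/2}\sum_m\ket m\otimes J_{s,U_m}\Gamma\ \in\ \bC^{M_1}\otimes\cF_B\otimes\cH_C^{\otimes n}\otimes\cH_E^{\otimes n},\qquad G_{st}:=\tr_C\kb{\psi_s}{\psi_t}.
\]
Let $\cZ_0$ be the pinching in the basis $(\ket m)$ of $\bC^{M_1}$.

\subsection{Classical message transmission}

\begin{proposition}\label{prop:classical}
For all $s,t\in S$ we have $\bE\|(\id-\cZ_0)G_{st}\|_1\le\epsilon_n$.
\end{proposition}

\begin{proof}
Since $G_{ts}=G_{st}^*$, the claim is symmetric in $s$ and $t$. So we may assume $H_s(C|X)\le H_t(C|X)$. Apply Lemma~\ref{lem:packing} with
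\[
a_m=J_{s,U_m}\Gamma,\qquad b_m=J_{t,U_m}\Gamma,\qquad P_m=\Pi^C_{s,U_m},\qquad Q=\Pi_t.
\]
The projection $P_m$ depends only on $U_m$, so it is independent of $b_k$ for $k\ne m$. Given $U_m$, the mean marginal of $a_m$ on $\cH_C^{\otimes n}$ is $\sigma^C_{s,U_m}$. The unconditional mean marginal of $b_m$ is $\sigma_t^{\otimes n}$. By Lemma~\ref{lem:typical}, the hypotheses hold with $\alpha=\beta=\eta_n$ and
\[
r\lambda=2^{n(H_s(C|X)-H_t(C)+2\delta)}\le2^{n(H_t(C|X)-H_t(C)+2\delta)}\le2^{-n(I_1-2\delta)}.
\]
Thus $(M_1-1)r\lambda\le2^{-n\delta}$.
\end{proof}

\subsection{Entanglement transmission}

\begin{proposition}\label{prop:quantum}
Let $\cZ$ be the pinching in any fixed orthonormal basis of $\cF_B$. For all $s,t\in S$ we have $\bE\|(\id-\cZ)\cZ_0G_{st}\|_1\le\epsilon_n$.
\end{proposition}

\begin{proof}
This time we use the symmetry to assume $H_s(E|X)\le H_t(E|X)$. The operator is block diagonal in $m$, and its blocks are identically distributed. Hence
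\[
\bE\|(\id-\cZ)\cZ_0G_{st}\|_1=\sum_{u\in\cX^n}p^{\otimes n}(u)\ \bE\big\|(\id-\cZ)\tr_C\kb{J_{s,u}\Gamma}{J_{t,u}\Gamma}\big\|_1.
\]
Fix $u$, expand $\Gamma$ in the given basis as in \eqref{eq:gauss}, and take
\[
a_j=J_{s,u}\phi_j,\qquad b_j=J_{t,u}\phi_j,\qquad Q=\Pi^C_{t,u}.
\]
Let $P_j$ project onto the support of the marginal of $\Pi^E_{s,u}a_j$ on $\cH_C^{\otimes n}$. It depends only on $\phi_j$. Its rank is the Schmidt rank of $\Pi^E_{s,u}a_j$, which is at most $\tr\Pi^E_{s,u}$. Since $P_j$ fixes $\Pi^E_{s,u}a_j$, we have $\|a_j-P_ja_j\|\le\|a_j-\Pi^E_{s,u}a_j\|$. So Lemma~\ref{lem:packing} applies with
\[
\alpha=\tr(\one-\Pi^E_{s,u})\sigma^E_{s,u},\qquad\beta=\tr(\one-\Pi^C_{t,u})\sigma^C_{t,u}
\]
and
\[
r\lambda=2^{n(H_s(E|X)-H_t(C|X)+2\delta)}\le2^{n(H_t(E|X)-H_t(C|X)+2\delta)}\le2^{-n(I_2-2\delta)}.
\]
Thus $(M_2-1)r\lambda\le2^{-n\delta}$. By Lemma~\ref{lem:typical} and concavity, the averages of $\sqrt\alpha$ and $\sqrt\beta$ over $u$ are at most $\sqrt{\eta_n}$.
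\end{proof}

\section{Proofs}\label{sec:proofs}

Both bounds use the projection that tests for successful decoding,
\[
\Lambda:=\sum_m\proj m\otimes\proj m\otimes\proj\Phi\qquad\text{on }\bC^{M_1}\otimes\bC^{M_1}\otimes\cF_B\otimes\cF_C.
\]
The first factor records the message sent, and the second the message decoded.

\subsection{Inner bounds to the capacity regions}

\begin{proposition}[Inner bound]\label{prop:inner}
$\cl\cR(\fM)\subset CQ^{EG}(\fM)$.
\end{proposition}

This will follow from the next statement, in which $\kappa:=(\dim\cH_A\dim\cH_B\dim\cH_C)^2$.

\begin{proposition}\label{prop:code}
Let $p,V,\Psi,n,\delta$ be as in Section~\ref{sec:codes}, and let $M_1,M_2,\epsilon_n$ be given by \eqref{eq:sizes}. There is an $(n,M_1,M_2)$ EG code $\fC$ with
\[
\sup_{s\in S}\err(\fC,\cM_s^{\otimes n})\le6(n+1)^{2\kappa}\epsilon_n.
\]
\end{proposition}

We first show that it is enough to control polynomially many channels.

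\begin{lemma}\label{lem:spanner}
For each $n$ there is a nonempty set $T\subset S$ with $|T|\le(n+1)^\kappa$ such that every code $\fC$ of blocklength $n$ satisfies
\[
\sup_{s\in S}\err(\fC,\cM_s^{\otimes n})\le2\sum_{t\in T}\err(\fC,\cM_t^{\otimes n}).
\]
\end{lemma}

\begin{proof}
Each matrix entry of $\cM^{\otimes n}$ is a monomial of degree $n$ in the $\kappa$ entries of $\cM$. So the maps $\cM_s^{\otimes n}$ span a space of dimension $K\le(n+1)^\kappa$. They form a bounded set, so the absolute determinants of $K$-tuples of them, in a fixed basis of the span, have a finite positive supremum. Let $T$ index a tuple that attains at least half of it. By Cramer's rule, each $\cM_s^{\otimes n}$ equals $\sum_{t\in T}c_t\cM_t^{\otimes n}$ with $|c_t|\le2$. The claim follows because the error is linear in the channel and nonnegative on channels.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
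\emph{The encoders.} Let $\cZ_1$ and $\cZ_2$ be the pinchings in the standard basis and the Fourier basis of $\cF_B$. We have $\cZ_2(\proj j)=\one/M_2$ for all $j$. So $\cZ_2\cZ_1$ traces out $\cF_B$ and replaces it by the maximally mixed state. Put $\cZ:=\cZ_2\cZ_1\cZ_0$. Then
\[
\id-\cZ=(\id-\cZ_0)+(\id-\cZ_2)\cZ_0+\cZ_2(\id-\cZ_1)\cZ_0.
\]
Take $T$ from Lemma~\ref{lem:spanner}. By Propositions~\ref{prop:classical} and~\ref{prop:quantum},
\[
\Delta:=\sum_{s,t\in T}\|(\id-\cZ)G_{st}\|_1\qquad\text{satisfies}\qquad\bE\Delta\le3|T|^2\epsilon_n=3|T|^2\epsilon_n\,\bE\|\Gamma\|^2.
\]
Since $\Gamma\ne0$ almost surely, some realization has $\Gamma\ne0$ and $\Delta\le3|T|^2\epsilon_n\|\Gamma\|^2$. Both sides are homogeneous of degree two in $\Gamma$, so we may rescale to $\|\Gamma\|=1$. Fix this realization, and set
\[
W(m):=V(U_{m,1})\otimes\dots\otimes V(U_{m,n}),\qquad\varrho:=\proj\Gamma.
\]

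\emph{The decoder.} Add the channel index to the environment. That is, let $\cK':=\cH_E^{\otimes n}\otimes\bC^T$ and consider the unit vector $\psi:=|T|^{-1/2}\sum_{t\in T}\psi_t\otimes\ket t$. Its marginal
\[
G:=\tr_C\proj\psi=\frac1{|T|}\sum_{s,t\in T}G_{st}\otimes\kb st
\]
satisfies $\|G-\cZ G\|_1\le\Delta/|T|$. Hence $F(G,\cZ G)\ge1-\Delta/|T|$ by (A3). Moreover,
\[
\cZ G=\sum_m\proj m\otimes\frac{\one_{\cF_B}}{M_2}\otimes\gamma_m
\]
with operators $\gamma_m\ge0$ on $\cK'$. Let $\xi_m\in\cK'\otimes\cK''$ purify $\gamma_m$. Then
\[
\xi:=\sum_m\ket m\otimes\ket m\otimes\Phi\otimes\xi_m
\]
purifies $\cZ G$, with purifying space $\bC^{M_1}\otimes\cF_C\otimes\cK''$. By Uhlmann's theorem (A2), some channel from $\cH_C^{\otimes n}$ to this space turns $\psi$ into a state whose fidelity with $\xi$ is at least $1-\Delta/|T|$. Let $\cD$ be this channel followed by the partial trace over $\cK''$, and let $\fC:=(W,\varrho,\cD)$.

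\emph{The error.} Since $\Lambda\xi=\xi$, we have $\Lambda\ge\proj\xi$, and therefore
\begin{equation}\label{eq:final}
\tr\big[(\one-\Lambda)\,(\id\otimes\cD)(\proj\psi)\big]\le\Delta/|T|.
\end{equation}
The projection $\Lambda$ is block diagonal in the message sent. The $m$th diagonal block of $\tr_{\cK'}\proj\psi$ is $(M_1|T|)^{-1}\sum_{t\in T}(\id_{\cF_B}\otimes\cM_t^{\otimes n})(W(m)\otimes\varrho)$. So the left side of \eqref{eq:final} equals $|T|^{-1}\sum_{t\in T}\err(\fC,\cM_t^{\otimes n})$. By Lemma~\ref{lem:spanner}, the error for every $s\in S$ is at most $2\Delta\le6|T|^2\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Let $(R_1,R_2)\in\bigcap_s\frac1l\hat C^{(1)}(\cM_s^{\otimes l},p,V,\Psi)$. Apply Proposition~\ref{prop:code} to the set $\{\cM_s^{\otimes l}\}_{s\in S}$, for which $I_i\ge lR_i$. Given $N$ channel uses, take $n=\lfloor N/l\rfloor$. Feed fixed states into the remaining uses and discard their outputs. The worst-case error tends to zero exponentially in $N$, and $\liminf\frac1N\log M_i\ge R_i-3\delta/l$. As $\delta$ is arbitrary and $CQ^{EG}(\fM)$ is closed, the claim follows.
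\end{proof}

\subsection{Outer bounds to the capacity regions}

The converse is the usual data processing argument, with two points that need care. The formula requires one pure input state for all channels, whereas an encoder may produce a mixed state. Also, the coherent information must be nonnegative, since the rectangle is otherwise empty.

\begin{proposition}[Outer bound]\label{prop:outer}
$CQ^{ET}(\fM)\subset\cl\cR(\fM)$.
\end{proposition}

\begin{proof}
Let $(R_1,R_2)\in CQ^{ET}(\fM)$. Take an $(n,M_1,M_2)$ code $(W,\varrho,\cD)$ with $\frac1n\log M_i\ge R_i-\delta$ and error at most $\epsilon\le1/10$ for all $s$. From a spectral decomposition $\varrho=\sum_{i=1}^k\mu_i\proj{v_i}$ and a primitive $k$th root of unity $\zeta$, form the unit vectors $\Psi_j:=\sum_i\zeta^{ij}\sqrt{\mu_i}\,v_i$. Then $\varrho=\frac1k\sum_{j=1}^k\proj{\Psi_j}$. Let $e_{s,j}$ be the error on $\cM_s^{\otimes n}$ when $\Psi_j$ replaces $\varrho$. By linearity, $\frac1k\sum_je_{s,j}\le\epsilon$ for all $s$.

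Let $p$ be uniform on $[M_1]$, and let $\omega_{s,j}:=\omega(\cM_s^{\otimes n},p,W,\Psi_j)$, with $\cF_B$ as the system $B$. Fix $s$ and $j$, and drop these indices. The message is decoded incorrectly with probability at most $e$, so (A5) gives
\begin{equation}\label{eq:conv1}
I(X;C,\omega)\ge(1-e)\log M_1-1.
\end{equation}
Next apply $\cD$ and measure $\{\Lambda,\one-\Lambda\}$. This maps $\omega$ to the distribution $(1-e,e)$. It maps $\one_B\otimes\omega_{XC}$ to a pair $(q,q')$ with $q'\le M_2$ and $q\le1/M_2$, because $\tr_{\cF_B}\Lambda\le\one/M_2$. By (A4),
\begin{equation}\label{eq:conv2}
\begin{split}
I_c(B\rangle CX,\omega)=D(\omega\|\one_B\otimes\omega_{XC})&\ge(1-e)\log\frac{1-e}q+e\log\frac e{q'}\\
&\ge(1-2e)\log M_2-h(e).
\end{split}
\end{equation}

Now put $l:=nk$ and
\[
\omega_s:=\bigotimes_{j=1}^k\omega_{s,j}=\omega\big(\cM_s^{\otimes l},\,p^{\otimes k},\,W^{\otimes k},\,\Psi_1\otimes\dots\otimes\Psi_k\big).
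\]
The inputs here do not depend on $s$. The information quantities do not depend on how $B$'s input is purified, so we may take the reference system to be a copy of $\cH_B^{\otimes l}$. Sum \eqref{eq:conv1} and \eqref{eq:conv2} over $j$. Since $h$ is concave and increases on $[0,\frac12]$, we obtain for all $s$
\[
\tfrac1kI(X;C,\omega_s)\ge(1-\epsilon)\log M_1-1,\qquad\tfrac1kI_c(B\rangle CX,\omega_s)\ge(1-2\epsilon)\log M_2-h(\epsilon).
\]
The coherent information is nonnegative. For $M_2\ge2$ this follows from $1-2\epsilon\ge\frac45>h(\epsilon)$, and for $M_2=1$ it is zero. Mutual information is always nonnegative. Hence $\cR(\fM)$ contains the point with coordinates
\[
\max\big\{0,\ (1-2\epsilon)(R_i-\delta)-1/n\big\},\qquad i=1,2.
\]
Let $n\to\infty$, and then $\epsilon,\delta\to0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Discussion}

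We have derived the capacity theorem of \cite{bjs} from one packing estimate. Two features of Lemma~\ref{lem:packing} account for the brevity. First, it needs only mean states and the independence of $P_i$ from $b_k$. So $B$'s input can have any spectrum, and it does no harm that all of $A$'s codewords are sent alongside the same random vector $\Gamma$. Second, it needs a rank bound for one family and an eigenvalue bound for the other. For a pair of channels we take the rank bound from the one with the smaller conditional entropy, and the cross term then obeys the same bound as a single channel.

The proof also retains two refinements noted in \cite{bjs}. The error decays exponentially for each fixed $\delta$, by Proposition~\ref{prop:code} and the proof of Fact~\ref{fact:eget}. The outer bound remains valid if the receiver knows $s$, because the proofs of Fact~\ref{fact:eget} and Proposition~\ref{prop:outer} use the decoder for only one $s$ at a time. As in \cite{bjs}, the formula is a multi-letter one and the code depends on the set $\fM$. We have not optimized the error exponent.

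\appendix
\section{Auxiliary results}\label{app}

We use the following textbook facts; see \cite{watrous,wilde}.

\begin{enumerate}
\item[(A1)] \emph{Stinespring dilation.} Every channel in $\cC(\cH,\cK)$ has the form $\tr_E(J\cdot J^*)$ for an isometry $J:\cH\to\cK\otimes\cH_E$ with $\dim\cH_E=\dim\cH\dim\cK$.

\item[(A2)] \emph{Uhlmann's theorem.} Let $\psi\in\cH\otimes\cK_1$ and $\xi\in\cH\otimes\cK_2$ be unit vectors with marginals $\rho$ and $\sigma$ on $\cH$. There is a channel $\cT\in\cC(\cK_1,\cK_2)$ with $\langle\xi,(\id\otimes\cT)(\proj\psi)\,\xi\rangle\ge F(\rho,\sigma)$. (Apply the usual isometric form to $\psi$ and $\xi\otimes\ket0$, with a large enough ancilla, and discard the ancilla.)

\item[(A3)] \emph{Fidelity.} The fidelity of two states does not decrease under partial traces. It satisfies the Fuchs--van de Graaf inequalities
\[
1-\sqrt{F(\rho,\sigma)}\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}.
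\]
In particular $F(\rho,\sigma)\ge1-\|\rho-\sigma\|_1$.

\item[(A4)] \emph{Data processing.} Let $\rho$ be a state and let $\sigma\ge0$ have support containing that of $\rho$. The relative entropy $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$ does not increase when the same channel is applied to both arguments.

\item[(A5)] \emph{Fano's inequality with Holevo's bound.} Let $\omega_{XC}$ be a state in which $X$ is classical and uniform on $[M]$. If a measurement on $C$ determines $X$ with error probability at most $e$, then $I(X;C,\omega)\ge(1-e)\log M-1$.
\end{enumerate}

\end{document}
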